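# On one-sided bounds and the strong consistency of the kernel estimator of extreme conditional quantiles: a transition at dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the kernel estimator of extreme conditional quantiles asymptotically never overestimates, uniformly on compact sets and at all orders proportional to $\alpha_n\to0$. Must it be consistent? We assume a continuous positive design density on $\mathbb R^d$, continuous conditional distribution functions, a kernel which is a continuous centered density with compact support, and $nh_n^d\alpha_n\to\infty$. If $d\le2$, the estimator is then strongly consistent on average over each smoothing window, and uniformly on compact sets under an equicontinuity condition which is also necessary. If $d\ge3$, both conclusions can fail, whatever the kernel. The reason is the recurrence or transience of the random walk generated by the kernel. In every dimension, we also obtain a necessary and sufficient condition for strong uniform consistency on compact sets.

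## 1 Introduction

A conditional quantile can be estimated by the corresponding quantile of a locally weighted empirical distribution [15, 16]. For extreme quantiles, whose exceedance probability $\alpha_n$ tends to zero, the limit distribution of the kernel estimator $\hat q_n(\alpha_n|x)$ is derived in [5, 6]. Functional covariates are treated in [11] and dependent data in [2, 7]. Almost sure uniform results are scarcer. They are obtained in [13] for the conditional tail index, and by Girard and Louhichi [12] for $\hat q_n$ itself, with the empirical process methods of [10]. These works give sufficient conditions, among which is always a bound on the variation of the conditional tail across a smoothing window.

Girard and Louhichi proceed in two stages. They first seek the one-sided bound

$$\limsup_{n\to\infty}\ \sup_x\ \frac{\hat q_n(\alpha_n|x)}{q(\alpha_n|x)}\le1\quad\text{almost surely},\tag{1}$$

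where $q(\alpha_n|x)$ is the true quantile. They then combine it with a bias condition and a variance condition to obtain consistency. We ask whether (1) already contains the final conclusion. Can the estimator be too low somewhere without being too high anywhere?

We show that the answer depends on the dimension $d$ of the covariate. After rescaling by the bandwidth, a bound such as (1) says that the conditional tail is nearly superharmonic for the random walk whose step density is the kernel. For a centered, compactly supported kernel, this walk is recurrent exactly when $d\le2$ [4], and it is classical that nonnegative superharmonic functions are then essentially constant. Recurrence is known to govern another statistical dichotomy, the admissibility of estimators of a normal mean [3]. To our knowledge, it has not been connected with the present problem. In all dimensions, Deny's theorem on harmonic functions [9] allows us to prove that the bias condition of [12] is necessary.

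Section 2 states the results and their assumptions. Section 3 applies them to regularly varying, Pareto and exponential tails. Section 4 contains the proofs, except for the probabilistic lemmas, which are proved in the Appendix.

## 2 Main results

Let $(X_i,Y_i)_{i\ge1}$ be independent and distributed as $(X,Y)\in\mathbb R^d\times\mathbb R^+$. Fix a Borel version of $\bar F(y|x)=\mathbb P(Y>y|X=x)$, and let $q(\alpha|x)=\inf\{y:\bar F(y|x)\le\alpha\}$. The estimators are

$$\bar F_n(y|x)=\frac{\sum_{i=1}^nK((x-X_i)/h_n)\mathbb 1_{Y_i>y}}{\sum_{i=1}^nK((x-X_i)/h_n)},\qquad \hat q_n(\alpha|x)=\inf\{y:\bar F_n(y|x)\le\alpha\},$$

with $\hat q_n=0$ when the denominator vanishes. Let $B_r$ be the closed Euclidean ball of radius $r$ centered at the origin. The following three assumptions hold throughout.

$(\mathscr A_1)$ $X$ has a continuous, strictly positive density $g$, and $\bar F(\cdot|x)$ is continuous on $\mathbb R$ for every $x$.

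$(\mathscr A_2)$ The positive deterministic sequences $\alpha_n$ and $h_n$ tend to zero, and $k_n:=nh_n^d\alpha_n\to\infty$.

$(\mathscr K_1)$ $K$ is a continuous probability density vanishing outside $B_1$.

No regularity of $\bar F(y|x)$ in $x$ is assumed, and the sequences need not be monotone. Most results also require

$(\mathscr K_2)$ $\int vK(v)\,dv=0$.

As in [12], the error is measured on the probability scale. For $t>0$, set

$$\rho_n(t,x)=\alpha_n^{-1}\,\bar F\big(\hat q_n(t\alpha_n|x)\,\big|\,x\big).$$

The true quantile would give the value $t$. We compare three properties. Each is required to hold almost surely, for every $t>0$ and every compact set $S\subset\mathbb R^d$.

$(\mathscr U)$ *No overestimation:* $\liminf_n\inf_{x\in S}\rho_n(t,x)\ge t$.

$(\mathscr W)$ *Consistency on every window:* $\sup_{x\in S}\int_{B_1}|\rho_n(t,x+h_nv)-t|\,dv\to0$.

$(\mathscr C)$ *Uniform consistency:* $\sup_{x\in S}|\rho_n(t,x)-t|\to0$.

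The oscillation used in [12] to bound the bias is

$$A(\alpha,x,\delta)=\sup_{\|u-x\|\le\delta}\left|\frac{\bar F(q(\alpha|x)|u)}{\alpha}-1\right|.$$

We shall meet three deterministic conditions, the first two being again required for all $t$ and $S$.

$(\mathscr B)$ $\sup_{x\in S}A(t\alpha_n,x,h_n)\to0$.

$(\mathscr E)$ $\lim_{\delta\to0}\limsup_n\sup_{x\in S}A(t\alpha_n,x,\delta h_n)=0$.

$(\mathscr V)$ $\displaystyle\sum_{j\ge1}\ \max_{2^j\le n<2^{j+1}}h_n^{-d}e^{-\varepsilon k_n}<\infty$ for every $\varepsilon>0$.

The equicontinuity condition $(\mathscr E)$ is weaker than the bias condition $(\mathscr B)$. It excludes features much narrower than a window, but lets the tail change by a fixed factor across every window. The variance condition $(\mathscr V)$ holds if $k_n/(\ln(1/h_n)+\ln\ln n)\to\infty$, and it implies $k_n/\ln(1/h_n)\to\infty$.

**Theorem 1** *Assume $(\mathscr A_1)$, $(\mathscr A_2)$, $(\mathscr K_1)$, $(\mathscr K_2)$ and $d\le2$. Then $(\mathscr U)$ implies both $(\mathscr V)$ and $(\mathscr W)$. Moreover, $(\mathscr C)$ holds if and only if $(\mathscr U)$ and $(\mathscr E)$ hold.*

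Thus the one-sided bound controls both the bias and the variance. Some averaging is unavoidable without $(\mathscr E)$, since making the tail heavier at a single point $x$ preserves $(\mathscr U)$ and does not change the law of the data. The next result shows that the assumptions on the dimension and on the mean of the kernel are both needed.

**Theorem 2** *Let $K$ satisfy $(\mathscr K_1)$, and suppose that $d\ge3$ or that $(\mathscr K_2)$ fails. Let $\alpha_n=n^{-1/2}$ and $h_n=(2/\ln n)^{1/2}$. There is a conditional distribution such that, for every continuous positive density $g$, properties $(\mathscr A_1)$, $(\mathscr U)$, $(\mathscr E)$ and $(\mathscr V)$ hold, whereas $(\mathscr W)$ and $(\mathscr C)$ fail. For this distribution, $\hat q_n(\alpha_n|0)/q(\alpha_n|0)$ converges almost surely to a constant smaller than one.*

Uniform consistency itself has the same characterization in all dimensions.

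**Theorem 3** *Assume $(\mathscr A_1)$, $(\mathscr A_2)$, $(\mathscr K_1)$ and $(\mathscr K_2)$, with $d\ge1$ arbitrary. Then $(\mathscr C)$ holds if and only if $(\mathscr B)$ and $(\mathscr V)$ hold.*

Compared with [12], the sufficiency part needs no entropy condition on $K$, no preliminary bound on $\hat q_n/q$, and no requirement that $k_n/\ln n\to\infty$. It does not provide a rate. Conditions akin to $(\mathscr V)$ are familiar for density estimators [8] and empirical tails [17], and we handle this one by standard methods. The main novelty is the necessity of $(\mathscr B)$. The bias is an average over the window while $A$ is a supremum, but cancellations cannot rescue the estimator at all points at once.

At the level of the bias, Theorem 1 has a sharp quantitative form. Define

$$\tilde F_h(y|x)=\int K(v)\bar F(y|x-hv)\,dv,\qquad\tilde q_h(\alpha|x)=\inf\{y:\tilde F_h(y|x)\le\alpha\},$$

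and put $\Psi_1(\varepsilon)=\sqrt\varepsilon$ and $\Psi_2(\varepsilon)=1/\ln(1/\varepsilon)$.

**Proposition 1** *Assume $(\mathscr K_1)$, $(\mathscr K_2)$ and $d\le2$. There are positive constants $c,C,\varepsilon_0$, depending only on $K$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\alpha<1/4$, $h>0$, $x\in\mathbb R^d$, and write $\tilde\rho(t,u)=\bar F(\tilde q_h(t\alpha|u)|u)/\alpha$. If $(\mathscr A_1)$ holds and*

$$\tilde\rho(t,u)\ge t-\varepsilon\quad\text{for all }0<t\le2\text{ and }\|u-x\|\le2h/\varepsilon,\tag{2}$$

*then*

$$\int_{B_1}|\tilde\rho(1,x+hv)-1|\,dv\le C\,\Psi_d(\varepsilon).$$

*Conversely, the integral is at least $c\,\Psi_d(\varepsilon)$ for some distribution satisfying $(\mathscr A_1)$ and (2).*

## 3 Examples

For regularly varying tails, the single order $\alpha_n$ suffices and the results can be stated for the quantiles themselves. Consider the condition

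$(\mathscr R)$ There is a continuous function $\theta>0$ such that, for every compact $S$, one has $\inf_{x\in S}\bar F(y|x)>0$ for all $y$, and

$$\lim_{y\to\infty}\ \sup_{x\in S}\left|\frac{\bar F(\lambda y|x)}{\bar F(y|x)}-\lambda^{-\theta(x)}\right|=0\quad\text{for all }\lambda>0.$$

**Corollary 1** *Assume $(\mathscr A_1)$, $(\mathscr A_2)$, $(\mathscr K_1)$, $(\mathscr K_2)$ and $(\mathscr R)$. Let $R_n(x)=\hat q_n(\alpha_n|x)/q(\alpha_n|x)$.*

*(i) $R_n\to1$ almost surely, uniformly on compact sets, if and only if $(\mathscr B)$ and $(\mathscr V)$ hold.*

*(ii) Suppose that $d\le2$ and that (1) holds on every compact set. Then $(\mathscr V)$ holds and, for every compact $S$,*

$$\sup_{x\in S}\int_{B_1}|R_n(x+h_nv)-1|\,dv\to0\quad\text{almost surely}.$$

*If $(\mathscr E)$ also holds, then $R_n\to1$ almost surely, uniformly on compact sets.*

The distribution constructed for Theorem 2 satisfies $(\mathscr R)$ with $\theta\equiv1$, so (ii) is false for $d\ge3$. We next turn to the two models considered in [12].

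**Corollary 2** *Assume $(\mathscr A_1)$, $(\mathscr A_2)$, $(\mathscr K_1)$ and $(\mathscr K_2)$. Let $\bar F(y|x)=y^{-\theta(x)}$ for $y\ge1$, with $\theta>0$ continuous. Then $R_n\to1$ almost surely, uniformly on compact sets, if and only if $(\mathscr V)$ holds and, for every compact $S$,*

$$\ln(1/\alpha_n)\sup_{x\in S,\ \|u-x\|\le h_n}|\theta(u)-\theta(x)|\to0.\tag{3}$$

*If instead $\bar F(y|x)=e^{-\theta(x)y}$ for $y\ge0$, the same conditions are equivalent to $\hat q_n(\alpha_n|\cdot)-q(\alpha_n|\cdot)\to0$ in the same sense. For $\theta$ Lipschitz and not constant, (3) reduces to $h_n\ln\alpha_n\to0$.*

Take $d=1$, the Pareto model with $\theta\equiv1$, $h_n=n^{-1/2}$ and $k_n=\ln\ln n$. The series condition proposed for (1) in [12, Proposition 1] is satisfied. However, $(\mathscr V)$ fails, so (1) fails by Corollary 1. That condition is therefore not sufficient as stated. No result of [12] is used in our proofs.

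Finally, for radial kernels, the phenomenon of Theorem 2 also occurs with polynomial sequences.

**Proposition 2** *Let $d\ge3$, let $K$ be radial and satisfy $(\mathscr K_1)$, and let $g$ be continuous and positive. Let $\alpha_n=n^{-a}$ and $h_n=n^{-b}$, with $a,b>0$ and $a+bd<1$. Define*

$$\bar F(y|x)=\frac1{2y}\left(1+\frac1{\sqrt{1+y^{2b/a}\|x\|^2}}\right),\qquad y\ge1,$$

*extended linearly on $[0,1]$ with $\bar F(0|x)=1$. Then $(\mathscr U)$ and $(\mathscr E)$ hold, but $\limsup_nR_n(0)<1$ almost surely.*

## 4 Proofs

We write $\kappa=\sup K$, $K^{*j}$ for convolution powers, and $|E|$ for the Lebesgue measure of $E$. The positive constants $c,C$ may change from line to line.

Under $(\mathscr K_1)$ and $(\mathscr K_2)$, the local limit theorem [1, Theorem 19.1] states that $j^{d/2}K^{*j}(\sqrt j\,\cdot)$ converges uniformly to a nondegenerate centered Gaussian density. Hence, for each $r>0$,

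$$\sup K^{*j}\le Cj^{-d/2}\ \text{ for all }j\ge1,\qquad\inf_{B_r}K^{*j}\ge cj^{-d/2}\ \text{ for all large }j.\tag{4}$$

We also use the following fact. If $f\ge0$, $E\subset B_{r+1}$ and $|B_{r+1}\setminus E|\le1/(2\kappa)$, then

$$\int_{B_r}f\le2\int_EK*f.\tag{5}$$

Indeed, $\int_EK(v-w)\,dv\ge1/2$ for every $w\in B_r$.

### 4.1 Proof of Theorem 1

We first turn the one-sided bound into a deterministic inequality.

**Lemma 1** *Let $S$ be compact and $0<s<t<s'$.*

*(i) If $\liminf_n\inf_S\rho_n(t,\cdot)\ge t$ almost surely, then for large $n$ no $(x,y)\in S\times\mathbb R$ satisfies both $\bar F(y|x)\le s\alpha_n$ and $\tilde F_{h_n}(y|x)\ge s'\alpha_n$.*

*(ii) If $\limsup_n\sup_S\rho_n(t,\cdot)\le t$ almost surely, the same holds with $\bar F$ and $\tilde F_{h_n}$ exchanged.*

The proof is in the Appendix. It follows that $(\mathscr U)$ implies, for all $b>0$ and all compact $S$,

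$$\frac{\tilde F_{h_n}(y|x)}{\alpha_n}\wedge b\le\frac{\bar F(y|x)}{\alpha_n}+o(1)\quad\text{uniformly in }(x,y)\in S\times\mathbb R.\tag{6}$$

Otherwise, along a subsequence of points $(x_n,y_n)$, the ratio on the right would converge to a limit in $[0,b)$ and the left side to a larger limit, contradicting Lemma 1(i).

The dimension enters through the next lemma, a quantitative form of the Liouville property of recurrent walks.

**Lemma 2** *Assume $(\mathscr K_2)$ and $d\le2$, and let $r\ge1$. There are $C,\varepsilon_0>0$, depending only on $K$ and $r$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\phi\ge0$ is a bounded Borel function such that*

$$K*\phi(0)=1,\qquad(K*\phi)\wedge2\le\phi+\varepsilon\ \text{ on }B_{1/\varepsilon},$$

*then $\int_{B_r}|\phi-1|\le C\Psi_d(\varepsilon)$.*

**Proof of Lemma 2.** Write $\Psi=\Psi_d(\varepsilon)$, $B=B_{r+2}$ and $\psi=\phi\wedge2$. On $B_{1/\varepsilon}$ we have $K*\psi\le(K*\phi)\wedge2\le\psi+\varepsilon$. By (4), fix $m$ such that $H=K^{*m}\ge c$ on $B_{2r+4}$. Iteration gives $H*\psi\le\psi+m\varepsilon$ on $B_{1/\varepsilon-m}$.

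Let $s\in[0,2]$ be the mean of $\psi$ on $B$, and set

$$I=\int_B(\psi-s)_+=\int_B(s-\psi)_+,\qquad\chi=\psi\wedge s.$$

Then

$$(H*\psi)\wedge s-H*\chi=\min\{H*(\psi-s)_+,\ H*(s-\psi)_+\}\ge cI\,\mathbb 1_B.$$

Consequently,

$$cI\,\mathbb 1_B\le\chi-H*\chi+m\varepsilon\quad\text{on }B_{1/\varepsilon-m}.$$

Let $N=\lfloor1/(m\varepsilon)\rfloor-1$. For $1\le j\le N$, the density $H^{*j}$ vanishes outside $B_{1/\varepsilon-m}$. Convolve the last inequality with $H^{*j}$, evaluate at the origin and sum over $j$. The sum telescopes, and

$$cI\sum_{j=1}^N\int_BH^{*j}\le H*\chi(0)+Nm\varepsilon\le3.$$

By (4), the sum on the left is at least $c\sqrt N$ if $d=1$ and $c\ln N$ if $d=2$, provided $\varepsilon_0$ is small. Therefore

$$\int_B|\psi-s|\le C\Psi,\qquad\text{and hence}\qquad\sup_{B_{r+1}}|K*\psi-s|\le C\Psi.\tag{7}$$

It remains to remove the truncation. Since $K*\psi(0)\le1$, (7) gives $s\le5/4$ for small $\varepsilon_0$. Let $E=\{v\in B_{r+1}:\phi(v)\le3/2\}$. By (7), $|B_{r+1}\setminus E|\le C\Psi\le1/(2\kappa)$. On $E$ we have $\phi=\psi$ and $\phi+\varepsilon<2$, so the hypothesis gives $K*\phi\le\psi+\varepsilon$ there. By (5) and (7),

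$$\int_{B_r}(\phi-\psi)\le2\int_E(K*\phi-K*\psi)\le2\int_E(\psi-K*\psi+\varepsilon)\le C\Psi.$$

Thus $\int_{B_r}|\phi-s|\le C\Psi$. Finally, $|1-s|=|K*(\phi-s)(0)|\le C\Psi$. ■

For $p\in\{1,\infty\}$, let $\|\cdot\|_{p,r}$ denote respectively the $L^1$ norm and the pointwise supremum norm on $B_r$. We introduce the following flatness property.

$(\mathscr F_p)$ For each $t>0$ there are deterministic numbers $y_n(t,x)$ such that, for all $r>0$ and all compact $S$,

$$\sup_{x\in S}\big\|\alpha_n^{-1}\bar F(y_n(t,x)\,|\,x+h_n\,\cdot)-t\big\|_{p,r}\to0.$$

The next two lemmas hold in any dimension and are proved in the Appendix.

**Lemma 3** *If $(\mathscr F_1)$ holds and $(\mathscr U)$ holds for $t=1$, then $(\mathscr V)$ holds.*

**Lemma 4** *Under $(\mathscr V)$, $(\mathscr F_1)$ implies $(\mathscr W)$, and $(\mathscr F_\infty)$ implies $(\mathscr C)$.*

Assume now $(\mathscr U)$. Take $y_n(t,x)=\tilde q_{h_n}(t\alpha_n|x)$ and $\phi_{n,x}(v)=\bar F(y_n(t,x)|x+h_nv)/\alpha_n$. Then

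$$K*\phi_{n,x}(v)=\tilde F_{h_n}(y_n(t,x)|x+h_nv)/\alpha_n,$$

which equals $t$ at $v=0$. Fix a small $\varepsilon>0$, and apply (6) with $b=2t$ on a compact neighbourhood of $S$. For large $n$, the function $\phi_{n,x}/t$ satisfies the hypotheses of Lemma 2 for every $x\in S$. Letting $\varepsilon\to0$ proves $(\mathscr F_1)$. Lemma 3 then gives $(\mathscr V)$, and Lemma 4 gives $(\mathscr W)$.

Assume in addition $(\mathscr E)$. Suppose that $\phi_{n,x_n}(v_n)>s>t$ along a subsequence, with $x_n\in S$ and $v_n\in B_r$. Put $u_n=x_n+h_nv_n$. Then $y_n(t,x_n)<q(s\alpha_n|u_n)$, so

$$\phi_{n,x_n}(v)\ge s\{1-A(s\alpha_n,u_n,\delta h_n)\}\quad\text{for }\|v-v_n\|\le\delta.$$

For a small fixed $\delta$ and large $n$, the right side exceeds $(s+t)/2$. This contradicts $(\mathscr F_1)$. In the same way, $\phi_{n,x_n}(v_n)<s<t$ would give the upper bound $s\{1+A(s\alpha_n,u_n,\delta h_n)\}$ near $v_n$, which is also impossible. Hence $(\mathscr F_\infty)$ holds, and Lemma 4 gives $(\mathscr C)$.

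Conversely, $(\mathscr C)$ clearly implies $(\mathscr U)$. It also implies $(\mathscr B)$, and thus $(\mathscr E)$, by Theorem 3, whose proof does not use Theorem 1. ■

### 4.2 Proof of Theorem 2

We need an exponential inequality, proved in the Appendix. It does not require $(\mathscr K_2)$.

**Lemma 5** *Let $S$ be compact and $M,\eta>0$. There are $\lambda\in(1,2]$ and $c,C>0$ such that the following holds for all large $m$. If $z\in S$ and $y\in\mathbb R$ satisfy $\int_{B_5}\bar F(y|z+h_mv)\,dv\le M\alpha_m$, then, with probability at least $1-Ce^{-ck_m}$, the estimator $\bar F_n(y|x)$ is well defined and*

$$|\bar F_n(y|x)-\tilde F_{h_m}(y|x)|\le\eta\alpha_m$$

*for all $\|x-z\|\le3h_m$ and all $n$ such that $n/m$ and $h_n/h_m$ lie in $[1/\lambda,\lambda]$.*

Let $(Z_j)_{j\ge0}$ be the random walk started at $0$ with step density $K$. The sum $\Gamma=\sum_j\mathbb P(\|Z_j\|\le2)$ is finite. This follows from Hoeffding's inequality if $(\mathscr K_2)$ fails, and from (4) if $(\mathscr K_2)$ holds and $d\ge3$. Stopping the walk at its first visit to $v+B_1$ shows that $\sum_j\mathbb P(\|v-Z_j\|\le1)\le\Gamma$ for all $v$. Put

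$$f(v)=(1-\|v\|)_+,\qquad\Phi(v)=1+\frac1{2\Gamma}\sum_{j\ge0}\mathbb Ef(v-Z_j).$$

We have $|f(v)-f(w)|\le\|v-w\|(\mathbb 1_{B_1}(v)+\mathbb 1_{B_1}(w))$. Therefore $\Phi$ is 1-Lipschitz, $1\le\Phi\le2$, and

$$\Phi-K*\Phi=f/(2\Gamma).\tag{8}$$

Define

$$\bar F(y|x)=y^{-1}\Phi\big(x\sqrt{\ln y}\big)\quad\text{for }y\ge y_0(x):=e^{1+\|x\|^2},$$

and interpolate linearly between $\bar F(0|x)=1$ and $\bar F(y_0(x)|x)\le2/e$. The map $z\mapsto\ln\Phi(x\sqrt z)$ is $\frac12$-Lipschitz for $z\ge1+\|x\|^2$, so $\bar F(\cdot|x)$ is a continuous survival function. Since $\sqrt{\ln(\lambda y)}-\sqrt{\ln y}\to0$, condition $(\mathscr R)$ holds with $\theta\equiv1$.

We have $\sqrt{\ln(s/\alpha_n)}=h_n^{-1}+o(1)$. Hence, uniformly for $(s,x)$ in compact subsets of $(0,\infty)\times\mathbb R^d$,

$$\frac{\bar F(s/\alpha_n|x)}{\alpha_n}=\frac{\Phi(x/h_n)}s+o(1),\qquad\frac{\tilde F_{h_n}(s/\alpha_n|x)}{\alpha_n}=\frac{K*\Phi(x/h_n)}s+o(1).\tag{9}$$

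It follows that $\alpha_nq(t\alpha_n|x)=\Phi(x/h_n)/t+o(1)$ and $A(t\alpha_n,x,\delta h_n)\le\delta+o(1)$, which proves $(\mathscr E)$. Also $k_n\ge n^{1/3}$ for large $n$, so $(\mathscr V)$ holds.

Apply Lemma 5 with $m=n$ at the $O(h_n^{-d})$ points of an $h_n$-net of $S$. By the Borel–Cantelli lemma, for each fixed $s>0$,

$$\sup_{x\in S}|\bar F_n(s/\alpha_n|x)-\tilde F_{h_n}(s/\alpha_n|x)|=o(\alpha_n)\quad\text{almost surely}.\tag{10}$$

Use (9) and (10) on finer and finer finite grids of values of $s$. The monotonicity of $\bar F_n(\cdot|x)$ gives, almost surely and uniformly on $S$,

$$\alpha_n\hat q_n(t\alpha_n|x)=\frac{K*\Phi(x/h_n)}t+o(1),\qquad\rho_n(t,x)=t\,\frac{\Phi(x/h_n)}{K*\Phi(x/h_n)}+o(1).$$

By (8), $(\mathscr U)$ holds. Moreover $\rho_n(1,h_nv)\ge1+f(v)/(4\Gamma)+o(1)$ uniformly on $B_1$, so $(\mathscr W)$ and $(\mathscr C)$ fail. Finally, $\hat q_n(\alpha_n|0)/q(\alpha_n|0)\to K*\Phi(0)/\Phi(0)<1$. ■

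### 4.3 Proof of Theorem 3

In both directions we take $y_n(t,x)=q(t\alpha_n|x)$.

*Sufficiency.* Suppose that $(u_n)$ is bounded and $\bar F(y_n|u_n)/\alpha_n\to t$. For $0<\eta<t$ and large $n$,

$$q((t+\eta)\alpha_n|u_n)\le y_n\le q((t-\eta)\alpha_n|u_n).$$

By $(\mathscr B)$, it follows that $\bar F(y_n|u'_n)/\alpha_n\to t$ whenever $\|u'_n-u_n\|\le h_n$. Repeating this step $\lceil r\rceil$ times proves $(\mathscr F_\infty)$, and Lemma 4 gives $(\mathscr C)$.

*Necessity.* Assume $(\mathscr C)$. It suffices to prove $(\mathscr F_\infty)$ with the above thresholds, since this contains $(\mathscr B)$, and $(\mathscr V)$ then follows from Lemma 3. Let $(x_n)$ be a bounded sequence and set

$$\phi_n(v)=\bar F(q(t\alpha_n|x_n)|x_n+h_nv)/\alpha_n,$$

so that $\phi_n(0)=t$. We must show that $\phi_n\to t$ locally uniformly. The two parts of Lemma 1 give (6) and its counterpart with $\bar F$ and $\tilde F_{h_n}$ exchanged. Thus, for every $b>0$,

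$$(K*\phi_n)\wedge b-\phi_n\wedge b\to0\quad\text{locally uniformly}.\tag{11}$$

We first bound $K*\phi_n$ on a ball $B_r$. By (4), choose $m$ such that $K^{*m}\ge c$ on $B_{r+2}$. By (11), $K*(\phi_n\wedge b)\le\phi_n\wedge b+o(1)$ locally uniformly. Iterating $m$ times gives, for large $n$,

$$c\int_{B_{r+2}}\phi_n\wedge b\le K^{*m}*(\phi_n\wedge b)(0)\le t+1.$$

Here $c$ does not depend on $b$. We may therefore fix $b$ so large that $E_n=\{v\in B_{r+2}:\phi_n(v)\le b-1\}$ satisfies $|B_{r+2}\setminus E_n|\le1/(2\kappa)$ for large $n$. By (11), $K*\phi_n\le b$ on $E_n$ for large $n$. Inequality (5) then yields

$$\int_{B_{r+1}}\phi_n\le2b\,|B_{r+2}|.$$

Since $K$ is uniformly continuous, the functions $K*\phi_n$ are uniformly bounded and equicontinuous on $B_r$. Applying (11) with a larger $b$ shows that $\phi_n-K*\phi_n\to0$ uniformly on $B_r$.

By the Arzelà–Ascoli theorem, every subsequence of $(\phi_n)$ has a further subsequence converging locally uniformly to a continuous $\phi\ge0$ with $K*\phi=\phi$ and $\phi(0)=t$. Deny's theorem [9] states that every nonnegative continuous solution of $K*\phi=\phi$ has the form $\phi(v)=\int e^{\langle\xi,v\rangle}\nu(d\xi)$, where $\nu$ is a positive measure carried by

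$$\Big\{\xi\in\mathbb R^d:\ \int K(w)e^{-\langle\xi,w\rangle}dw=1\Big\}.$$

By $(\mathscr K_2)$ and the strict Jensen inequality, this set is $\{0\}$. Hence $\phi\equiv t$. ■

### 4.4 Proofs of propositions

**Proof of Proposition 1.** If $0<t<(\tilde F_h(y|u)/\alpha)\wedge2$, then $y<\tilde q_h(t\alpha|u)$, and so $\bar F(y|u)/\alpha\ge\tilde\rho(t,u)$. Thus (2) gives

$$(\tilde F_h(y|u)/\alpha)\wedge2\le\bar F(y|u)/\alpha+\varepsilon\quad\text{for all }y\text{ and }\|u-x\|\le2h/\varepsilon.$$

The function $\tilde F_h(y|\cdot)$ is continuous, so $\tilde q_h(\alpha|\cdot)$ is lower semicontinuous. Let $y$ be its minimum on $x+hB_1$, attained at $u_0$. Lemma 2 with $r=2$ applies to $\phi(v)=\bar F(y|u_0+hv)/\alpha$. For $u\in x+hB_1$,

$$1-\varepsilon\le\tilde\rho(1,u)\le\phi((u-u_0)/h),$$

and the upper bound follows by integration.

For the converse, let $f(v)=(1-\|v\|)_+$, $G=\sum_{j\ge0}(1-\varepsilon)^jK^{*j}*f$ and $\gamma=\sup G$. By (4), $\gamma\le C/\Psi_d(\varepsilon)$. The function $\Phi=1+G/\gamma$ takes its values in $[1,2]$. Since $G=f+(1-\varepsilon)K*G$,

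$$\frac{\Phi}{K*\Phi}-1=\frac{f/\gamma-\varepsilon(K*\Phi-1)}{K*\Phi}\ge\frac f{2\gamma}-\frac\varepsilon2.$$

Take $\bar F(y|x+hv)=\min\{1,\Phi(v)/y\}$ for $y>0$. For $t\le2$ we have $t\alpha<1/2$, whence $\tilde q_h(t\alpha|x+hv)=K*\Phi(v)/(t\alpha)$ and $\tilde\rho(t,x+hv)=t\Phi(v)/K*\Phi(v)$. The last display proves (2). It also proves the lower bound, because $\varepsilon=o(\Psi_d(\varepsilon))$. ■

**Proof of Proposition 2.** The Laplacian of $(1+\|v\|^2)^{-1/2}$ is

$$-\{d+(d-3)\|v\|^2\}(1+\|v\|^2)^{-5/2}<0.$$

Since $K$ is radial, the mean value inequality gives $\tilde F_h(y|x)\le\bar F(y|x)$ for $y\ge1$. Since $k_n$ is a positive power of $n$ and $\bar F(y|x)\le1/y$, (10) holds by the same argument as before. For $s\ge\alpha_n$,

$$\frac{\bar F(s/\alpha_n|x)}{\alpha_n}=\frac1{2s}\Big\{1+\big(1+s^{2b/a}\|x/h_n\|^2\big)^{-1/2}\Big\}.\tag{12}$$

This lies between $1/(2s)$ and $1/s$. For $s$ in a compact subset of $(0,\infty)$, it is a Lipschitz function of $(s,x/h_n)$. This proves $(\mathscr E)$.

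Let $0<2\eta<t$. By the same properties, there is a fixed finite set of values of $s$ such that, for all large $n$ and all $x$, one of them puts (12) in $[t-2\eta,t-\eta]$. For that value, (10) gives $\hat q_n(t\alpha_n|x)\le s/\alpha_n$ for large $n$, uniformly on $S$. Hence $\rho_n(t,x)\ge t-2\eta$, which proves $(\mathscr U)$.

Finally, $\tilde F_{h_n}(s/\alpha_n|0)/\alpha_n$ does not depend on $n$, is continuous in $s$, and is smaller than one at $s=1$. It is therefore smaller than one at some $s<1$. By (10), eventually $\hat q_n(\alpha_n|0)\le s/\alpha_n=s\,q(\alpha_n|0)$. ■

### 4.5 Proofs of corollaries

**Proof of Corollary 1.** Under $(\mathscr R)$, we have $q(\alpha_n|x)\to\infty$ and

$$\bar F(\lambda q(\alpha_n|x)|x)/\alpha_n\to\lambda^{-\theta(x)}\tag{13}$$

uniformly on compact sets, for each $\lambda>0$. By monotonicity, (1) on compact sets is thus equivalent to $(\mathscr U)$ for $t=1$. Likewise, the locally uniform convergence $R_n\to1$ is equivalent to $(\mathscr C)$ for $t=1$.

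We claim that each conclusion of Lemma 1 extends from $t=1$ to all $t$. Suppose that points $(x_n,y_n)$ violate it along a subsequence for some $s<t<s'$, with $x_n\to x_0$. Then $y_n\to\infty$. With $\lambda=t^{1/\theta(x_0)}$, we have $\bar F(\lambda y_n|u)/\bar F(y_n|u)\to1/t$ uniformly for $\|u-x_n\|\le h_n$. The points $(x_n,\lambda y_n)$ then violate the conclusion for $t=1$, which proves the claim.

In Sections 4.1 and 4.3, the hypotheses $(\mathscr U)$ and $(\mathscr C)$ were used only through the conclusions of Lemma 1 and, for $t=1$, through Lemma 3. This proves (i). In case (ii), it yields $(\mathscr V)$ and $(\mathscr W)$, and also $(\mathscr C)$ under $(\mathscr E)$.

It remains to pass from $\rho_n$ to $R_n$ in $(\mathscr W)$. On a compact set and for large $n$, (1) gives $|R_n-1|\le1$. By (13), for each $\eta\in(0,1)$ there is $c>0$ such that $|R_n-1|>\eta$ implies $|\rho_n(1,\cdot)-1|>c$. Thus $|R_n-1|\le\eta+|\rho_n(1,\cdot)-1|/c$, and the result follows. ■

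**Proof of Corollary 2.** The Pareto model satisfies $(\mathscr R)$, and

$$\frac{\bar F(q(t\alpha_n|x)|u)}{t\alpha_n}=\exp\left\{\frac{\theta(u)-\theta(x)}{\theta(x)}\ln(t\alpha_n)\right\}.$$

So $(\mathscr B)$ is equivalent to (3), and Corollary 1(i) applies. The exponential model reduces to this one by replacing $Y$ with $e^Y$.

If $\theta$ is Lipschitz, the supremum in (3) is $O(h_n)$. If $\theta(x_0)\ne\theta(x_1)$ and $S$ contains the segment $[x_0,x_1]$, dividing this segment into steps of length at most $h_n$ shows that the supremum is at least $ch_n$. ■

## Appendix: proof of auxiliary results

**Proof of Lemma 1.** Suppose that $x_n\in S$ and $\tilde F_{h_n}(y_n|x_n)=a\alpha_n$, with $a>0$ fixed. The numerator and denominator of $\bar F_n(y_n|x_n)$ have means $ak_ng(x_n)(1+o(1))$ and $nh_n^dg(x_n)(1+o(1))$. Each variance is at most $\kappa$ times the corresponding mean. Hence $\bar F_n(y_n|x_n)/\alpha_n\to a$ in probability.

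(i) Suppose that such points $(x_n,y_n)$ exist along a subsequence. Increase $y_n$ until $\tilde F_{h_n}(y_n|x_n)=s'\alpha_n$. With probability tending to one, $\hat q_n(t\alpha_n|x_n)\ge y_n$, and then $\rho_n(t,x_n)\le s<t$. This is a contradiction.

(ii) Decrease $y_n$ until $\tilde F_{h_n}(y_n|x_n)=s\alpha_n$. With probability tending to one, $\hat q_n(t\alpha_n|x_n)\le y_n$, and then $\rho_n(t,x_n)\ge s'>t$. This is again a contradiction. ■

**Proof of Lemma 3.** We use Kolmogorov's lower bound [14, Lemma 8.1]. There are absolute constants $c_1,c_2>0$ such that, for independent centered variables $|\xi_i|\le\kappa$ with total variance $\sigma^2$,

$$\mathbb P\Big(\sum\xi_i>u\Big)\ge e^{-u^2/\sigma^2}\quad\text{whenever }c_1\sigma\le u\le c_2\sigma^2/\kappa.\tag{14}$$

Suppose that $(\mathscr V)$ fails. There are then $\varepsilon>0$ and $n_j\in[2^j,2^{j+1})$ such that $\sum_jh_{n_j}^{-d}e^{-\varepsilon k_{n_j}}=\infty$. Fix $\eta\in(0,1/2)$ so small that

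$$32\eta\kappa\le c_2\|K\|_2^2,\qquad128\,\eta^2\sup_{B_2}g\le\varepsilon\|K\|_2^2.$$

By restricting $j$ to a suitable residue class and renumbering, we may assume that $n_{j-1}\le\eta n_j$, with the series still divergent.

For $n=n_j$, choose $J_j\ge ch_n^{-d}$ points $z_l\in B_1$ at mutual distances larger than $4h_n$. Let $y_l=y_n(1-\eta,z_l)$. By $(\mathscr F_1)$, for large $j$ there are deterministic points $x_l\in z_l+h_nB_1$ such that

$$\bar F(y_l|x_l)\le(1-\eta/2)\alpha_n.\tag{15}$$

The windows $x_l+h_nB_1$ are disjoint. For a given pair $(j,l)$, put

$$w_i=K((x_l-X_i)/h_n),\qquad p_i=\bar F(y_l|X_i),\qquad\mu=k_ng(x_l),$$

and let $\sum'$ denote summation over $n_{j-1}<i\le n_j$. Call $(j,l)$ *regular* if

$$\alpha_n\sum_{i\le n}w_i\le(1+\eta)\mu,\qquad{\sum}'w_ip_i\ge(1-3\eta)\mu,\qquad\frac18\le\frac{\sum'w_i^2p_i(1-p_i)}{\|K\|_2^2\,\mu}\le2.$$

Let $\beta=(1-\eta)(1-n_{j-1}/n_j)\in[(1-\eta)^2,1]$. By $(\mathscr F_1)$, the means of $\alpha_n\sum_{i\le n} w_i$, $\sum'w_ip_i$ and $\sum'w_i^2p_i(1-p_i)$ are asymptotic to $\mu$, $\beta\mu$ and $\beta\|K\|_2^2\mu$, uniformly in $l$. For the third mean, we use that $0\le\alpha_n\phi\le1$ implies $\alpha_n\phi^2\le|\phi-(1-\eta)|+\alpha_n\phi$. The three variances are $O(\mu)$. By Chebyshev's inequality, there is $j_0$ such that each pair with $j\ge j_0$ is regular with probability at least $3/4$.

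Give the pair $(j,l)$ the weight $e^{-\varepsilon k_{n_j}}$. The total weight $T_N$ of the pairs with $j_0\le j\le N$ tends to infinity. By Markov's inequality, the regular ones among them have weight at least $T_N/2$ with probability at least $1/2$. Hence, with probability at least $1/2$, the regular pairs have infinite total weight.

Now condition on the whole sequence $(X_i)$. The events

$$E_{j,l}=\Big\{{\sum}'w_i(\mathbb 1_{Y_i>y_l}-p_i)>4\eta\mu\Big\}$$

are independent, since they involve disjoint sets of observations. By (14) and the choice of $\eta$, the probability of $E_{j,l}$ is at least $e^{-\varepsilon k_{n_j}}$ when $(j,l)$ is regular and $j$ is large. By the second Borel–Cantelli lemma, with unconditional probability at least $1/2$, $E_{j,l}$ occurs for infinitely many regular pairs.

For such a pair, $\bar F_n(y_l|x_l)>\alpha_n$, and (15) gives $\rho_n(1,x_l)\le1-\eta/2$. This contradicts $(\mathscr U)$ for $t=1$ and $S=B_2$. ■

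**Proof of Lemma 4.** Fix $S$, $t$ and $0<\eta<t/4$. Take $\lambda$ and $c$ from Lemma 5 with $M=2t|B_5|$. Group together the integers $n$ having the same triple

$$\big(\lfloor\log_\lambda n\rfloor,\ \lfloor\log_\lambda h_n\rfloor,\ \lfloor\log_\lambda k_n\rfloor\big).$$

Each class is finite. Within a class, $\alpha_n/\alpha_m\in[\lambda^{-d-2},\lambda^{d+2}]$. By taking $\lambda$ closer to one, we may assume that $t|\alpha_n/\alpha_m-1|\le\eta$ there.

Let $\mathscr M$ contain one representative of each class, and put $\mathscr M_j=\mathscr M\cap[2^j,2^{j+1})$. On $\mathscr M_j$, the first entry of the triple takes a bounded number of values. Summing over the other two entries shows that $\sum_{m\in\mathscr M_j}h_m^de^{-ck_m/3}$ is bounded uniformly in $j$. By $(\mathscr V)$,

$$\sum_{m\in\mathscr M}h_m^{-d}e^{-ck_m}\le C\sum_j\Big(\max_{2^j\le n<2^{j+1}}h_n^{-d}e^{-ck_n/3}\Big)^2<\infty.\tag{16}$$

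For $m\in\mathscr M$, take an $h_m$-net of $S$ with $O(h_m^{-d})$ points $z\in S$, and put $y^\pm=y_m(t\pm3\eta,z)$. By $(\mathscr F_p)$, Lemma 5 applies to $(z,y^\pm)$ for large $m$. Also $\tilde F_{h_m}(y^\pm|u)/\alpha_m\to t\pm3\eta$, uniformly in $z$ and in $\|u-z\|\le3h_m$. By (16) and the Borel–Cantelli lemma, almost surely,

$$\bar F_n(y^-|u)<t\alpha_n<\bar F_n(y^+|u)$$

for all large $m\in\mathscr M$, all $n$ in the class of $m$, all net points $z$ and all $\|u-z\|\le3h_m$. Then $y^+\le\hat q_n(t\alpha_n|u)\le y^-$, so that

$$\bar F(y^-|u)\le\alpha_n\rho_n(t,u)\le\bar F(y^+|u).$$

Each window $x+h_nB_1$ with $x\in S$ is contained in one of the balls $z+h_mB_3$. Using $(\mathscr F_p)$ once more, we obtain

$$\limsup_n\ \sup_{x\in S}\|\rho_n(t,x+h_n\,\cdot)-t\|_{p,1}\le C\eta\quad\text{almost surely},$$

where $C$ depends only on $d$. It remains to let $\eta\to0$ along a sequence. ■

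**Proof of Lemma 5.** We may assume that $M\ge|B_5|$. Write $x=z+h_mv$ with $v\in B_3$, and set

$$V_i=(X_i-z)/h_m,\qquad\sigma=h_m/h_n,\qquad\phi(w)=\bar F(y|z+h_mw)/\alpha_m.$$

The weight of the $i$th observation is $K(\sigma(v-V_i))$, which vanishes unless $V_i\in B_5$. Moreover, $\tilde F_{h_m}(y|x)=\alpha_m\,K*\phi(v)$.

Fix $\delta\in(0,1)$. By uniform continuity, there are $\lambda\in(1,2]$, a Borel partition $Q_1,\dots,Q_L$ of $B_5$ and points $w_l\in Q_l$ such that

$$|K(\sigma(v-w))-K(v-w_l)|\le\delta\quad\text{for }v\in B_3,\ w\in Q_l,\ \sigma\in[1/\lambda,\lambda].$$

Decrease $\lambda$ so that $(\lambda-1)M\le\delta/(3L)$. Let $a_l=\int_{Q_l}\phi$, so that $\sum_la_l\le M$. Let $N_{n,l}$ be the number of $i\le n$ such that $V_i\in Q_l$ and $Y_i>y$. This variable is binomial with mean $(n/m)k_mg(z)a_l(1+o(1))$, uniformly in $z$ and $y$.

Apply Bernstein's inequality at $n=\lceil m/\lambda\rceil$ and $n=\lfloor\lambda m\rfloor$, and use the monotonicity of $N_{n,l}$ in $n$. With probability at least $1-Ce^{-ck_m}$,

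$$\left|\frac{N_{n,l}}{k_mg(z)}-a_l\right|\le\frac\delta L\quad\text{for all }l\text{ and all }n\in[m/\lambda,\lambda m].$$

On this event, for all admissible $n$ and $v$,

$$\left|\frac1{k_mg(z)}\sum_{i\le n}K(\sigma(v-V_i))\mathbb 1_{Y_i>y}-K*\phi(v)\right|\le(2M+1+\kappa)\delta.$$

Repeat the argument without the indicators, with $\phi\equiv1$ and with $mh_m^d\ge k_m$ in place of $k_m$. It shows that the denominator of $\bar F_n(y|x)$, divided by $mh_m^dg(z)$, is within $(2M+1+\kappa)\delta$ of one, with the same probability bound. Since $K*\phi\le\kappa M$ on $B_3$, the result follows for $\delta$ small enough. ■
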